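# A Short Proof of Lindenbaum's Bound on the Amount of Data Required for Reliable Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lindenbaum gave an explicit number of consistent data features which suffices to exclude, with prescribed confidence, all false affine instances of a planar object in a cluttered scene. We give a short, self-contained proof of this bound, with its original constants, for objects bounded by one closed rectifiable curve. The metric cover of the original derivation is replaced by one integral over the transformations. Because the perimeter is a norm on their linear parts, the shape of the object cancels from this integral. Two provisos are added to the printed statement. Its area parameter must also bound the extended boundaries in the scene, and a normalized form $\lambda$ of its free parameter must be at least $\sqrt2/e$. We show that the statement is false without either proviso, and that the constant $\sqrt2/e$ cannot be lowered.

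**Index Terms**—Object recognition, localization, false alarms, affine transformations, parallel sets.

## 1 INTRODUCTION

A model-based recognition system usually accepts a hypothesized object instance when enough edge points lie near its boundary. Clutter and similar objects can supply such points by accident, and a continuum of wrong poses may profit from them. How many points must be demanded so that, with high probability, no wrong pose passes the test?

Grimson and Huttenlocher studied accidental matches caused by clutter [3]. Lindenbaum and Ben-David treated semialgebraic objects through the VC-dimension [4]. Lindenbaum [1, Theorem 1] gave a bound which accounts for both clutter and similarity, and needs only a limit on the perimeter. Its derivation turns the instances into a metric space, builds an enclosing cover from a six-dimensional grid, applies a binomial tail bound to the cover members, and optimizes the precision of the cover. These steps are outlined in [1], with the details left to a report [2], which we have not seen. We know of no other proof.

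The present proof constructs no cover of the affine instances. If one false pose collects $k$ features, then every nearby pose collects them too, once the tolerance is slightly widened. A false alarm therefore makes an integral over the poses large, and Markov's inequality bounds its probability through a ratio of two volumes. Neither volume has to be computed. The perimeter is a norm on $2\times2$ matrices, and the volume of its unit ball cancels. This argument alone proves the bound when $\lambda\ge7.5$; in the numerical example of [1], $\lambda$ exceeds $10^4$. A count of squares in the image handles the remaining values, down to $\sqrt2/e$.

The general devices are known. Volume ratios replace counting in PAC-Bayesian analysis [5], [6], integrated exponential moments are the method of mixtures [7], and cancelling the volume of a unit ball is standard in packing estimates. The effective similarity calculation is the first step of Lindenbaum's outline, and the two geometric facts we use are classical. Our contribution is to combine these into a direct proof and to determine the range of $\lambda$ in which the bound holds. No result from the references is assumed.

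Section 2 fixes the model, and Section 3 states and proves the theorem. Section 4 extends it to libraries, and Section 5 shows why the provisos are needed.

## 2 THE MODEL FOR THE DATA AND THE HYPOTHESES

### 2.1 The Data

We use the mixed data model of [1]. For a planar set $X$, let $X^R$ be the set of points at distance less than $R$ from $X$. For an object instance $W$, the notation $W^R$ refers to its boundary. In particular, $W^\Delta$ is its *extended boundary*, where $\Delta>0$ is the measurement tolerance.

The image is $I=[0,l]^2$, and the scene is a fixed finite collection of instances. Their extended boundaries cover a part $U\subset I$ of area $\alpha l^2$. The $N$ features are drawn independently from a distribution $\mu$ on $I$, with density $f_b$ on $U$ and $f_c=f_b/s$ on $I\setminus U$, where $s\ge1$. Thus

$$f_c+\alpha(f_b-f_c)=\frac1{l^2},\qquad f_b=\frac{s}{l^2(1+\alpha(s-1))}.\tag{1}$$

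We write $n(H)$ for the number of features in a set $H$.

### 2.2 The Hypotheses

The boundary $\partial V$ of the model object is one closed rectifiable curve, not contained in a line. (A single curve is implicit in the area estimates of [1].) The hypotheses are the affine instances $V_t$ of perimeter at most $L$. As in [1], $L^\Delta=L+2\pi\Delta$.

A hypothesis is *false* if it is not within the required localization precision $d_0$ of an instance of $V$ in the scene. A *false alarm* occurs if $n(V_t^\Delta)\ge k$ for some false $V_t$, where the positive integer $k$ is the acceptance threshold. Its probability is denoted by $P_{FA}$.

The scene enters through three conditions.

1) *Similarity.* By the definition of the total similarity $r=r_{total}$, every false $V_t$ and every scene instance $W$ satisfy $\operatorname{area}(V_t^\Delta\cap W^\Delta)\le r\operatorname{area}(W^\Delta)$.

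2) *Noncooperation.* If $W$ is a scene instance whose extended boundary has the largest overlap with $V_t^\Delta$, then $U$ occupies at most the fraction $\alpha$ of $V_t^\Delta\setminus W^\Delta$. This is assumed in [1, Definition 2], with a fraction $\alpha'\le\alpha$.

3) *Size.* The extended boundaries of the hypotheses and of the scene instances have area at most $a$.

The *effective similarity* is

$$p=\frac a{l^2}\left[1+\frac{r(s-1)(1-\alpha)}{1+\alpha(s-1)}\right].$$

The formula in [1] has $a=\max_t\operatorname{area}(V_t^\Delta)$, which tacitly assumes that no extended boundary in the scene is larger.

## 3 ANALYSIS OF FALSE ALARMS IN LOCALIZATION

### 3.1 The Main Result

Put $m=l+L^\Delta/2$. The constant in Lindenbaum's bound is¹

$$c=\tfrac12\,6^6\,m^2\,(L^\Delta)^6L^4\,l^{-12}.\tag{2}$$

**THEOREM 1.** *In the model of Section 2, let $0<\delta<1$, and let $v>0$ be any number for which*

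$$\lambda:=vNf_bLL^\Delta\ \ge\ \sqrt2/e .$$

*Then $P_{FA}\le\delta$, provided that*

$$k\ge\frac1{\ln(1+v)}\left[vNp+6\ln\frac{evNs}{6(1+\alpha(s-1))}+\ln c+\ln\frac1\delta\right].\tag{3}$$

The statement in [1] allows every $v>0$. This cannot hold literally, since the right side of (3) tends to $-\infty$ as $v\to0$.

EXAMPLE 1. For the scene of [1, Example 2], where $l=512$, $N=10{,}000$, $L=400$, $\Delta=2$ and $s=1$, the condition on $\lambda$ holds for all $v\ge10^{-4}$. The value used there is $v=1.69$. More generally, the derivation in [1] takes a cover precision $6/(vN)$ which must be less than one. This already implies our condition whenever $L\ge0.3\,l$.

Write

$$q=e^{vNp}(1+v)^{-k},\qquad K=\tfrac12e^6\lambda^6 .$$

By (1) and (2), inequality (3) says exactly that $qK(m/L)^2\le\delta$. Our task is therefore to prove

$$P_{FA}\le qK\,(m/L)^2.\tag{4}$$

Let $F$ be the set of transformations $t$ for which $V_t$ is a false hypothesis and $V_t^\Delta$ meets $I$. Only these can cause a false alarm, so we may assume that $F$ is not empty.

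¹ The two displays of $c$ in our copy of [1], its equation (10) and Table 1, are typographically inconsistent. Formula (2) is the dimensionless reading. With $p=2L\Delta/l^2$, as in [1, Section 3.2.1], it reproduces the threshold 174 of [1, Example 2].

### 3.2 The Features Near a Particular False Instance

**LEMMA 2.** *For every $t\in F$, every planar Borel set $H$ and every $v>0$,*

$$\mathbb E\,(1+v)^{n(H)}\le\exp\left(vNp+\lambda\,\frac{\operatorname{area}(H\setminus V_t^\Delta)}{LL^\Delta}\right).$$

PROOF. Let $x\le ra$ be the largest area which $V_t^\Delta$ shares with one extended boundary in the scene ($x=0$ for an empty scene). By noncooperation,

$$\operatorname{area}(V_t^\Delta\cap U)\le x+\alpha(a-x)\le\alpha a+(1-\alpha)ra .$$

Hence, by (1),

$$\mu(V_t^\Delta)\le f_ca+(f_b-f_c)\big(\alpha a+(1-\alpha)ra\big)=p,$$

and so $\mu(H)\le p+f_b\operatorname{area}(H\setminus V_t^\Delta)$. Finally, independence gives $\mathbb E(1+v)^{n(H)}=(1+v\mu(H))^N\le e^{vN\mu(H)}$. □

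### 3.3 Two Facts About Closed Curves

The first fact below appears in [8]. The second can be deduced from a concavity theorem of Sz.-Nagy [9]. We prove it directly, by adapting the familiar way of bounding the area of a tube one segment at a time (see, e.g., [10, Remark 4.2]).

**LEMMA 3.** *Let $X$ be a closed curve of length $\ell$.*

1) *$X$ lies in a closed disc of radius $\ell/4$.*

2) *For $0<R_0<R_1$,*

$$\operatorname{area}(X^{R_1}\setminus X^{R_0})\le2\ell(R_1-R_0)+\pi(R_1^2-R_0^2).$$

PROOF. 1) Let $y,y'$ divide the curve into two arcs of equal length. Every $x\in X$ satisfies $|x-\frac{y+y'}2|\le\frac12(|x-y|+|x-y'|)\le\ell/4$.

2) Let $J=[R_0,R_1)$. For a nonempty compact set $Y$ with distance function $d_Y$, put

$$g(Y)=\operatorname{area}\{d_Y\in J\}-\pi(R_1^2-R_0^2).$$

For a segment, $g$ equals $2(R_1-R_0)$ times the length. We claim that $g(Y\cup Y')\le g(Y)+g(Y')$ whenever $Y$ and $Y'$ share a point $o$.

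Let $\varphi=\max(d_Y,d_{Y'})$. Since $d_{Y\cup Y'}=\min(d_Y,d_{Y'})$,

$$\operatorname{area}\{d_{Y\cup Y'}\in J\}+\operatorname{area}\{\varphi\in J\}=\operatorname{area}\{d_Y\in J\}+\operatorname{area}\{d_{Y'}\in J\}.$$

The function $\varphi$ is 1-Lipschitz, vanishes at $o$, and tends to infinity. On each ray from $o$, it first reaches $R_1$ at distance at least $R_1$, and it lies in $J$ throughout the preceding interval of length $R_1-R_0$. Polar coordinates give $\operatorname{area}\{\varphi\in J\}\ge\pi(R_1^2-R_0^2)$, which proves the claim.

Adding one segment at a time now proves 2) for polygons. In general, take an inscribed polygon $Y$ within Hausdorff distance $\varepsilon<R_0$ of $X$. Its length is at most $\ell$, and $X^{R_1}\setminus X^{R_0}\subset Y^{R_1+\varepsilon}\setminus Y^{R_0-\varepsilon}$. Let $\varepsilon\to0$. □

### 3.4 Integrating Over All the Instances

**LEMMA 4** (main). *In the model of Section 2, for every $v>0$,*

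$$P_{FA}\le q\,C(\lambda)\,\lambda^6\left(\frac mL\right)^2,\qquad C(\lambda)=\frac1{4\pi}\left(1+\frac2\lambda\right)^4\left(1+\frac6\lambda\right)^2e^{4+4\pi/\lambda}.$$

PROOF. Identify the affine map $x\mapsto Ax+b$ with $(A,b)\in\mathbb R^6$. Let $\gamma$ parametrize $\partial V$ by arc length. The perimeter of the corresponding instance is

$$\|A\|=\int|A\gamma'(\sigma)|\,d\sigma .$$

This is a norm on the $2\times2$ matrices, because $\partial V$ is not contained in a line. Its ball of radius $R$ therefore has volume $\omega R^4$, for some $0<\omega<\infty$.

Put $\rho=L/\lambda$, and define the open sets

$$B=\{(A,b):\ \|A\|<2\rho,\ \ |Ax+b|<\rho\text{ for all }x\in\partial V\},\qquad G=F+B .$$

If $u\in t+B$, corresponding points of $u(\partial V)$ and $t(\partial V)$ are less than $\rho$ apart. Hence

$$V_t^\Delta\subset V_u^{\Delta+\rho}\subset V_t^{\Delta+2\rho}.\tag{5}$$

Consider the random variable

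$$Z=\int_G(1+v)^{n(V_u^{\Delta+\rho})}\,du .$$

The integrand is jointly measurable, since $\operatorname{dist}(y,u(\partial V))$ is continuous in $(y,u)$. The false alarm event is open in $I^N$.

If $t\in F$ causes a false alarm, then by the first inclusion in (5) the integrand is at least $(1+v)^k$ on all of $t+B$. So $Z\ge\operatorname{vol}(B)(1+v)^k$.

On the other hand, each $u\in G$ lies in $t+B$ for some $t\in F$. By the second inclusion in (5) and Lemma 3,

$$\operatorname{area}(V_u^{\Delta+\rho}\setminus V_t^\Delta)\le4\rho(L+\pi\Delta+\pi\rho)\le\frac{LL^\Delta}\lambda\left(4+\frac{4\pi}\lambda\right).$$

Lemma 2 and Tonelli's theorem give $\mathbb EZ\le\operatorname{vol}(G)\,e^{vNp+4+4\pi/\lambda}$. By Markov's inequality,

$$P_{FA}\le q\,e^{4+4\pi/\lambda}\,\frac{\operatorname{vol}(G)}{\operatorname{vol}(B)}.\tag{6}$$

To compare the volumes, fix $A$. By Lemma 3, $A(\partial V)$ lies in a disc of radius $\|A\|/4$, with some center $z$.

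If $\|A\|<2\rho$, then $(A,b)\in B$ whenever $|z+b|<\rho/2$. Thus

$$\operatorname{vol}(B)\ge\omega(2\rho)^4\cdot\pi(\rho/2)^2=4\pi\omega\rho^6 .$$

If $(A,b)\in G$, then $\|A\|<L+2\rho$, and the curve $A(\partial V)+b$ comes within $\Delta+\rho$ of $I$. So $z+b$ is within $\Delta+\rho+(L+2\rho)/4$ of $I$. This confines $b$ to a square of side $l+2\Delta+L/2+3\rho\le m+3\rho$. Thus

$$\operatorname{vol}(G)\le\omega(L+2\rho)^4(m+3\rho)^2 .$$

The factor $\omega$ cancels. Since $\rho=L/\lambda$ and $m\ge L/2$,

$$\frac{\operatorname{vol}(G)}{\operatorname{vol}(B)}\le\frac{(\lambda+2)^4(\lambda+6)^2}{4\pi}\left(\frac mL\right)^2 .$$

Substituting in (6) proves the lemma. □

**PROOF** (of Theorem 1, for $\lambda\ge7.5$). The function $C$ is decreasing, and $C(7.5)<194<e^6/2$. So Lemma 4 implies (4). □

### 3.5 The Remaining Small Values of the Parameter

For small $\lambda$, it is enough to enclose whole instances in squares.

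**PROOF** (of Theorem 1, for $\sqrt2/e\le\lambda\le7.5$). In this range,

$$K\ge4\qquad\text{and}\qquad e^{9\lambda/4}\le K .$$

The first inequality restates $\lambda\ge\sqrt2/e$. The second holds because $\ln K-9\lambda/4$ is concave in $\lambda$ and exceeds $0.2$ at both endpoints.

Suppose first that $m\ge L$. The intervals $[iL-\Delta,\ iL-\Delta+3L/2]$, for $0\le i<\lfloor m/L\rfloor$, cover $[-\Delta,l+\Delta]$, and consecutive ones overlap in length $L/2$. For $t\in F$, the part of $t(\partial V)$ inside $[-\Delta,l+\Delta]^2$ is nonempty and has diameter at most $L/2$. It therefore lies in a product $Q$ of two of these intervals.

Then $V_t^\Delta\cap I\subset Q^\Delta$, where $Q^\Delta$ is the neighborhood of the solid square. The sets $Q^\Delta$ and $V_t^\Delta$ share a disc of radius $\Delta$, so

$$\operatorname{area}(Q^\Delta\setminus V_t^\Delta)\le\tfrac94L^2+6L\Delta\le\tfrac94LL^\Delta .$$

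By Lemma 2 and Markov's inequality, $\operatorname{Prob}\{n(Q^\Delta)\ge k\}\le qe^{9\lambda/4}\le qK$. At most $(m/L)^2$ squares arise in this way, and (4) follows.

If $m<L$, then $x=l/L<1/2$, and $4^x\le1+2x$ by convexity. Lemma 2 with $H=I$ gives $P_{FA}\le qe^{\lambda x^2}$, and

$$e^{\lambda x^2}\le K^x\le4^x\,\frac K4\le(1+2x)^2\,\frac K4\le K\left(\frac mL\right)^2 .\qquad\square$$

## 4 FROM ONE OBJECT TO A LIBRARY

The library bound of [1, Claim 7] follows under the same provisos.

**COROLLARY 5.** *Suppose that each object $V_i$ of a finite library satisfies the assumptions of Section 2, with constants $p_i$ and $c_i$, and that a common $v$ gives $\lambda_i\ge\sqrt2/e$ for all $i$. If (3) holds with $p=\max_ip_i$ and $c=\sum_ic_i$, then the probability of a false alarm for any of the objects is at most $\delta$.*

PROOF. Apply Theorem 1 to $V_i$ with $\delta c_i/\sum_jc_j$ in place of $\delta$, and add. □

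## 5 THE NECESSITY OF THE PROVISOS

**CLAIM 6.** *For each $\lambda\in(0,\sqrt2/e)$, there is a task in the model of Section 2, with this value of $\lambda$, for which (3) holds with some $\delta<1$ although $P_{FA}=1$.*

PROOF. Take pure clutter ($s=1$, no scene objects) and $N=k=1$. Some translate of a hypothesis passes through the single feature, so $P_{FA}=1$.

Set $v=\lambda l^2/(LL^\Delta)$ and $a=\sup_t\operatorname{area}(V_t^\Delta)$. A rectifiable curve has zero area, so letting $R_0\to0$ in Lemma 3 gives $a\le2\Delta L^\Delta$. Hence $vNp\le2\lambda\Delta/L$.

Fix $l$ and $\Delta$, and let $L\to\infty$. Then $q\to1$ and $m/L\to1/2$, so $qK(m/L)^2\to K/4<1$. Thus (3) eventually holds for any $\delta\in(K/4,1)$. □

The restriction on the cover precision in [1], namely $6/(vN)<1-p$, does not repair the printed statement by itself. In the same example, fix $L$ and let $l\to\infty$ and $\Delta\to0$. Then $vN\to\infty$ and $p\to0$, so that restriction holds. Yet $qK(m/L)^2\to e^6\lambda^5/2$, which is less than one for $\lambda\le1/3$.

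EXAMPLE 2 (the size condition). Keep $a=\sup_t\operatorname{area}(V_t^\Delta)$, and let $s>1$. Let the scene consist of one other object $W$, whose boundary winds so densely that $W^\Delta\subset I$ contains a disc of radius greater than $L/4+\Delta$, with $\alpha<1$. Then $r\le a/\operatorname{area}(W^\Delta)<1$, so $p<f_ba$.

Every hypothesis has a translate whose extended boundary lies inside $W^\Delta$. Hence some false $V_t$ has $\mu(V_t^\Delta)>p$. Fix $v$ so small that $vp/\ln(1+v)<\mu(V_t^\Delta)$, and let $N\to\infty$. The threshold in (3) is $Nvp/\ln(1+v)+O(\ln N)$. By the law of large numbers, $V_t$ passes it with probability tending to one.

EXAMPLE 3 (several boundary curves). Fix $L$, $\Delta$ and $\lambda$, and take pure clutter with $N=k=3$. Let $V$ consist of three discs with noncollinear centers. An affine map sends these centers to the three features. For each $l$, if the discs are small enough, this instance always has perimeter at most $L$ and is consistent with all three features. Thus $P_{FA}=1$. However, $vNp$ stays bounded while $v$ grows like $l^2$, so the right side of (4) is $O(l^{-4})$.

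## 6 DISCUSSION

The proof keeps the ingredients of the bound apart. Clutter and similarity enter only in Lemma 2, the length of the boundary controls the cost of widening the tolerance, and the six degrees of freedom appear as a ratio of volumes. The set of false poses needs no regularity, so localization precision may be measured by any distance.

Lemma 4 also gives slightly more than Theorem 1. Within the same model it holds for every $v>0$, and its constant tends to $e^4/(4\pi)$ as $\lambda\to\infty$, about 46 times smaller than $e^6/2$. Since the constant enters (3) through its logarithm, the resulting gain in the threshold is modest.
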